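# Rank overestimation and a barrier on the desingularization give matrix completion a benign landscape beyond uniform sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex matrix completion can have spurious local minimizers when the entries are weighted unevenly. In matrix sensing, overestimating the rank cures this. In matrix completion, it creates false global minimizers arbitrarily close to the target. We show that the desingularization of bounded-rank matrices resolves this conflict once the loss is divided by an explicit function of the Grassmannian variable.

We consider entrywise convex losses whose curvature is within a constant factor of the sampling weights. The target is incoherent, with rank at most $s$ and arbitrary singular values. The weights may be deterministic or adversarial, provided they lie between two expanders and cover the target in each row and column. With a search rank of order $s\log^2(m+n)$ and degrees polynomial in the rank, the incoherence and $\log(m+n)$, every second-order critical point recovers the target up to a noise term. Without noise, recovery is exact and the Morse–Bott property holds at every minimizer.

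## 1 Introduction

Let $M\in\mathbb R^{m\times n}$ be a low-rank matrix of which we see a few entries. A common way to estimate it is to pick a search rank $r<\min(m,n)$ and to solve

$$\min_X\ f(X)=\sum_{i,j}\phi_{ij}(X_{ij})\qquad\text{subject to}\qquad \operatorname{rank}X\le r. \tag{P}$$

Each $\phi_{ij}$ is a convex loss with curvature comparable to a known weight $D_{ij}\ge0$, and $D_{ij}=0$ on unobserved entries. For example, $D$ may be a multiple of the mask and $\phi_{ij}(x)=\frac12D_{ij}(x-M_{ij})^2$.

We would like a *benign landscape*, where every second-order critical point recovers $M$. With a regularizer, this is known for uniform sampling, the squared loss and $r=\operatorname{rank}M$ [GLM16, GJZ17, CL19]. Outside that setting there is a dilemma.

1. **With the true rank, there can be spurious local minimizers.** This happens as soon as the weights vary by a factor larger than three, even if all entries are observed (Section 5).
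2. **With a larger rank, there are false global minimizers.** If $(i,j)$ is unobserved, then $M+te_ie_j^\top$ is feasible and fits the data as well as $M$ does. The usual penalties on the row norms of the factors are inactive near $M$, so they do not remove these points.

The second item has kept the theory of overparameterization [Zha21, MZ26] away from matrix completion. It also limits the work of Rebjock and Boumal [RB24]. They study the desingularization of Khrulkov and Oseledets [KO18],

$$\mathcal M=\{(X,P)\in\mathbb R^{m\times n}\times\mathrm{Gr}(n,n-r):XP=0\},$$

where $\mathrm{Gr}(n,n-r)$ is the set of orthogonal projectors of rank $n-r$. They obtain convergence to stationary points and fast local rates at rank-deficient minimizers. They point out that matrix completion satisfies the hypotheses of neither result.

Our starting observation is that the false minimizers are close to $M$, but they force a very particular $P$. Write $P=I-VV^\top$, where $V\in\mathbb R^{n\times r}$ has orthonormal columns and rows $v_j^\top$. Let $D_i=\operatorname{diag}(D_{i1},\dots,D_{in})$ and define

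$$\ell_j=\|v_j\|^2,\qquad \Gamma_i=V^\top D_iV,\qquad \theta_i=\operatorname{tr}\Gamma_i^{-1}.$$

We show that hiding an error in the unobserved entries requires some $\ell_j$ or some $\theta_i$ to be large, however small the error is. Given parameters $\tau,\eta,q$ specified in (1.1), we therefore set

$$\Phi(P)=\underbrace{\sum_{j=1}^n\Big(\frac{\ell_j}{\tau}\Big)^q}_{\Phi_1(P)}+\underbrace{\sum_{i=1}^m\Big(\frac{\eta\,\theta_i}{r}\Big)^q}_{\Phi_2(P)},$$

with $\Phi(P)=+\infty$ if some $\Gamma_i$ is singular. This does not depend on the choice of $V$. We replace (P) with

$$\min_{(X,P)\in\mathcal U}\ g(X,P)=\frac{f(X)}{1-\Phi(P)},\qquad \mathcal U=\{(X,P)\in\mathcal M:\Phi(P)<1\}. \tag{Q}$$

The set $\mathcal U$ is open in $\mathcal M$, and $g$ is as smooth as $f$ there. The denominator ignores the singular values of $X$ and causes no bias when $f(M)=0$.

### 1.1 Contributions

All our guarantees are under Assumptions A1–A5 of Section 1.3. These ask for comparable curvatures, expanding weights, an incoherent and well-covered target, and sufficiently large search rank and degrees.

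- Every second-order critical point of (Q) is close to $M$, with an error controlled by $\nabla f(M)$ and $f(M)$ (Theorem 4.1). The condition number of $M$ plays no role.
- If $f(M)=0$, these points are exactly those with $X=M$, and $g$ is Morse–Bott at each of them (Theorem 4.2). Thus a single smooth cost has both a global recovery guarantee and fast local rates, although the rank is overestimated.
- If $f$ is also quadratic, a trust-region method converges globally at a linear rate that depends only on $m+n$ (Theorem 4.3).

In particular, this covers entries observed independently with *unknown* probabilities that lie within a constant factor of a known $p$. No reweighting is needed, and $n\cdot\mathrm{poly}(\mu,s,\log n)$ samples suffice for a $\mu$-incoherent $n\times n$ matrix of rank $s$ (Corollary 4.4). Section 5 shows that neither the barrier nor the overestimation can simply be dropped.

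The exponents in our bounds are large. What we gain is the range of problems with a benign landscape, not a smaller sample size for uniform sampling.

### 1.2 Related work

**Landscapes.** The absence of spurious local minimizers in regularized matrix completion was proved in [GLM16] and sharpened in [GJZ17, CL19]. For square matrices of condition number $\kappa$, [CLM20, Thm. 2.5] requires a sampling rate of order $\max(\mu s\log n,\mu^2s^2\kappa^2)/n$. These exact recovery results use uniform sampling, the squared loss and the true rank.

**Overparameterization.** Under restricted strong convexity and smoothness with any constants, a large enough $r/s$ makes the landscape benign [Zha21, MZ26]. McRae [McR26] weakens the upper isometry requirement, at the price of a small ratio between the constants. His Remark 1.8 explains that the lower isometry fails for matrix completion. Ma and Fattahi [MF24] analyze gradient descent for overparameterized positive semidefinite completion, with a final error tied to the initialization scale.

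**Non-uniform and deterministic patterns.** Cheng and Ge [CG18] exhibit spurious minimizers under semi-random sampling, and restore approximate recovery by reweighting the data. Kelner et al. [KLLST24] reach high accuracy by reweighting adaptively. Both allow unbounded ratios between sampling probabilities, which we do not. Recovery from expanders is studied in [BJ14, LLR16]. Our assumptions relax the model of [LLR16], in that $D$ itself need not be spectrally close to a constant matrix. For uniform sampling, dedicated algorithms attain optimal or nearly optimal sample sizes [CLY26, Har26].

**Borrowed tools.** Penalizing row norms on a Grassmannian goes back to [KMO10]. The spectral estimate in Lemma 2.3 is as in [BJ14, CL19], and the passage from a ratio to a sum is Dinkelbach's [Din67]. Using spare directions to escape is the mechanism behind [Zha21]. Our main task is to show that the barrier cannot block those directions.

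### 1.3 Conventions and assumptions

Let $N=m+n$. For weights $W\ge0$, set $\langle Z,Z'\rangle_W=\sum_{ij}W_{ij}Z_{ij}Z'_{ij}$, with seminorm $\|Z\|_W$. For $H$ with $n$ rows, set $\|H\|_{(i)}^2=\operatorname{tr}(H^\top D_iH)$. The coordinate projector on an index set $\mathcal J$ is $\Pi_{\mathcal J}$. A point is *second-order critical* if the gradient vanishes and the Hessian is positive semidefinite there.

Fix $L\ge2$. We write $a\lesssim b$, or $a\le O(b)$, if $a\le cb$ for some $c$ that depends only on $L$. We let $A\ge L$ be a sufficiently large constant that depends only on $L$. **Implicit constants never depend on $A$.** Given the incoherence bound $k$ of A3 below, the parameters of $\Phi$ are

$$q=\lceil8\log_2N\rceil,\qquad \tau=\frac{Akr}{n},\qquad \eta=\frac1{Aq^2}. \tag{1.1}$$

The number $d$ below plays the role of a degree.

- **A1 (loss).** Each $\phi_{ij}\colon\mathbb R\to[0,\infty)$ is $\mathrm C^2$, with $D_{ij}\le\phi_{ij}''\le LD_{ij}$ and $0\le D_{ij}\le n/d$.
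- **A2 (expansion).** There exist $W^-,W^+$ with $0\le W^-\le D\le LW^+$ entrywise and $\|W^\pm-\mathbf 1\mathbf 1^\top\|_2\le\sqrt{mn/d}$.
- **A3 (incoherence).** $M=U_*\Sigma_*V_*^\top$, where $\Sigma_*\in\mathbb R^{s\times s}$ is arbitrary and $s\ge1$. The matrices $U_*,V_*$ have orthonormal columns, and their rows satisfy $\|u_i^*\|^2\le k/m$ and $\|v_j^*\|^2\le k/n$. In the usual notation, $k=\mu s$.
- **A4 (coverage).** For $W\in\{W^-,D\}$ and all $i,j$, the number $\frac1n\sum_lW_{il}$ and the eigenvalues of $\sum_lW_{il}v_l^*v_l^{*\top}$ and $\sum_lW_{lj}u_l^*u_l^{*\top}$ lie in $[1/L,L]$.
- **A5 (sizes).** $r\ge Asq^2$ and $A^5k^3r^5q^4\le d\le n$.

The matrices $W^\pm$ need not be known, and only upper bounds on $L$, $s$ and $k$ are used to set up (Q). We often use these consequences of A5:

$$1/\eta\le r\le N,\qquad q\tau\le1/A,\qquad \max(k,r)/n\le\tau/A .$$

Finally, let $Q_*=V_*V_*^\top$, $P_*=I-Q_*$, and define the noise level

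$$\nu=\frac{\sqrt A\,r^{3/2}}{\eta}\,\|\nabla f(M)\|_2 .$$

For $Z$ of rank at most $2r$ we then have

$$|\langle\nabla f(M),Z\rangle|\lesssim\nu\|Z\|_{\mathrm F}/\sqrt A. \tag{1.2}$$

## 2 Geometry of the admissible set

### 2.1 Random patterns and initial points

We use two standard facts.

- *Matrix Chernoff* [Tro12, Thm. 1.1]. Consider a sum of independent positive semidefinite $a\times a$ matrices of norm at most $\rho$, with expectation $bI$. Its eigenvalues lie in $[b/2,2b]$ except with probability $2ae^{-b/(8\rho)}$.
- *Norm of a random mask* [LR15, Thm. 5.2]. If $\Omega\in\{0,1\}^{m\times n}$ has independent Bernoulli$(p)$ entries and $Np\ge\log N$, then $\|\Omega-p\mathbf 1\mathbf 1^\top\|_2\le c\sqrt{Np}$ except with probability $N^{-3}$. The constant $c$ is absolute.

**Proposition 2.1.** *Fix $M$ as in A3. Let $\Omega^-,\Omega^+$ be Bernoulli masks with rates $p\le p^+\le Lp/2$, coupled in any way. Set $d=c_0p\min(m,n)$ for a small absolute constant $c_0$, and assume A5. With probability at least $1-N^{-2}$, the following holds for all masks with $\Omega^-\le\Omega\le\Omega^+$: the weights $D=\Omega/p$ satisfy A2, A4 and $D_{ij}\le n/d$.*

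*Proof.* Take $W^-=\Omega^-/p$ and $W^+=\Omega^+/p^+$, so that $W^-\le D\le\frac L2W^+$ and $D_{ij}\le1/p\le n/d$. The second fact gives A2. Form the sums in A4 with $W^\pm$. Each has expectation $1$ or $I$, and its terms have norm at most $k/d$. By the first fact and a union bound, all their eigenvalues lie in $[1/2,2]$. This gives A4. ∎

From now on we assume A1–A5. It is easy to find a point in $\mathcal U$.

**Proposition 2.2.** *Let $G\in\{\pm1\}^{n\times r}$ be uniformly random, and let $P_0$ project onto the orthogonal complement of its range. With probability at least $1-N^{-2}$ we have $\Phi(P_0)\le1/2$, and so $(0,P_0)\in\mathcal U$.*

*Proof.* By matrix Chernoff, A4 and A5, with that probability $\frac12I\preceq G^\top G/n\preceq2I$ and $G^\top D_iG/n\succeq I/(2L)$ for all $i$. Then $\ell_j\le2r/n\le\tau/2$ and $\theta_i\le4Lr\le r/(2\eta)$. Hence $\Phi(P_0)\le N2^{-q}$. ∎

### 2.2 Quadratic growth

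The function $\Phi$ is continuous with values in $[0,\infty]$, so $\{\Phi\le1\}$ is compact. On that set,

$$\ell_j\le\tau,\qquad\theta_i\le r/\eta,\qquad\Gamma_i\succeq(\eta/r)I. \tag{2.1}$$

For $(X,P)\in\mathcal M$ we write

$$R=X-M=CV^\top-MP,\qquad C=RV,\qquad MP=U_*B^\top,\qquad E=\|MP\|_{\mathrm F}=\|B\|_{\mathrm F}.$$

The rows of $C$ and $B$ are $c_i^\top$ and $b_j^\top$. By the mean value theorem,

$$\nabla f(X)=\nabla f(M)+\bar D\odot R\qquad\text{for some }D\le\bar D\le LD. \tag{2.2}$$

The next lemma excludes the false minimizers.

**Lemma 2.3.** *If $\Phi(P)\le1$, then $E+\|CV^\top\|_D\lesssim\|R\|_D$ and $\|R\|_{\mathrm F}^2\lesssim(r/\eta)\|R\|_D^2$.*

*Proof.* We have $\langle CV^\top,MP\rangle=0$ and $(CV^\top)_{ij}(MP)_{ij}=\langle c_i\otimes u_i^*,v_j\otimes b_j\rangle$. Therefore

$$|\langle CV^\top,MP\rangle_{W^-}|\le\|W^--\mathbf 1\mathbf 1^\top\|_2\Big(\sum_i\|c_i\|^2\|u_i^*\|^2\Big)^{1/2}\Big(\sum_j\ell_j\|b_j\|^2\Big)^{1/2}\le k\sqrt{\frac{Ar}d}\,\|C\|_{\mathrm F}E .$$

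By (2.1), $\|C\|_{\mathrm F}^2\le(r/\eta)\|CV^\top\|_D^2$. With A5, the right-hand side above is thus at most $\|CV^\top\|_DE/\sqrt A$. Moreover, A4 gives $\|CV^\top\|_D\le\|R\|_D+\sqrt LE$ and

$$\frac{E^2}L\le\|MP\|_{W^-}^2\le\|R\|_{W^-}^2+2\langle CV^\top,MP\rangle_{W^-}\le\|R\|_D^2+\frac2{\sqrt A}\big(\|R\|_D+\sqrt LE\big)E .$$

For large $A$ this yields $E\lesssim\|R\|_D$, and the first claim follows. The second follows from $\|R\|_{\mathrm F}^2=\|C\|_{\mathrm F}^2+E^2$. ∎

### 2.3 Atypical rows carry little error

The factor $r/\eta$ in Lemma 2.3 is too large for our purposes. It disappears when $X$ is optimal for $P$. Call row $i$ *typical* if $\frac12I\preceq\Gamma_i\preceq2LI$, and let $\mathcal I$ be the set of the other rows.

**Lemma 2.4.** *If $\Phi(P)\le1$ and $\nabla f(X)V=0$, then*

$$\|\Pi_{\mathcal I}R\|_{\mathrm F}\lesssim(\|R\|_D+\nu)/\sqrt A\qquad\text{and}\qquad\|R\|_{\mathrm F}\lesssim\|R\|_D+\nu .$$

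*Proof.* For either sign, A2 gives

$$\sum_i\Big\|\sum_j(W^\pm_{ij}-1)v_jv_j^\top\Big\|_{\mathrm F}^2\le\frac{mn}d\sum_j\ell_j^2\le\frac{mn\tau r}d .$$

A row in $\mathcal I$ contributes at least $1/4$ to one of these two sums. Hence $|\mathcal I|\le8Akr^2m/d$, and so $\|\Pi_{\mathcal I}MP\|_{\mathrm F}^2\le|\mathcal I|(k/m)E^2\le8E^2/A$.

Let $C'=\Pi_{\mathcal I}C$. Since $\langle\nabla f(X),C'V^\top\rangle=0$, (2.1) and (2.2) give

$$\frac\eta r\|C'\|_{\mathrm F}^2\le\|C'V^\top\|_{\bar D}^2=\langle MP,C'V^\top\rangle_{\bar D}-\langle\nabla f(M),C'V^\top\rangle .$$

The last inner product is at most $\sqrt r\|\nabla f(M)\|_2\|C'\|_{\mathrm F}$ in absolute value. Since $\bar D\le L^2W^+$, the other one is at most

$$L^2\sqrt{\frac{k\tau}m}\sum_{i\in\mathcal I,\,j}W^+_{ij}\|c_i\|\|b_j\|\le L^2\sqrt{\frac{k\tau}m}\Big(\sqrt{\frac{mn}d}+\sqrt{n|\mathcal I|}\Big)\|C'\|_{\mathrm F}E\lesssim\frac{A(kr)^{3/2}}{\sqrt d}\|C'\|_{\mathrm F}E .$$

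By A5 we obtain $\|C'\|_{\mathrm F}\lesssim(E+\nu)/\sqrt A$. The typical rows satisfy $\sum_{i\notin\mathcal I}\|c_i\|^2\le2\|CV^\top\|_D^2$. Both claims now follow from Lemma 2.3. ∎

## 3 Derivatives of the barrier

Fix $\lambda>0$ and $P=I-VV^\top$ with $\Phi(P)\le1$. Let $H\in\mathbb R^{n\times r}$ have rows $h_j^\top$; we do not require $V^\top H=0$. Primes denote derivatives at $t=0$ along the subspaces spanned by $V_t=V+tH$.

### 3.1 Formulas and multipliers

With $S=V_t^\top V_t$ and $\Gamma_i=V_t^\top D_iV_t$, we have $\ell_j=(v_j+th_j)^\top S^{-1}(v_j+th_j)$ and $\theta_i=\operatorname{tr}(\Gamma_i^{-1}S)$. Differentiating gives

$$\ell_j'=2\langle Pe_j,Hv_j\rangle,\qquad\ell_j''=2\|h_j-S'v_j\|^2-2\|Hv_j\|^2, \tag{3.1}$$

$$\theta_i'=\operatorname{tr}(\Gamma_i^{-1}S')-\operatorname{tr}(\Gamma_i^{-2}\Gamma_i'), \tag{3.2}$$

where $Pe_j=e_j-Vv_j$, $S'=V^\top H+H^\top V$ and $\Gamma_i'=V^\top D_iH+H^\top D_iV$. Set $\alpha_i=\|S'\Gamma_i^{-1/2}\|_{\mathrm F}$ and $\beta_i=\|\Gamma_i^{-1/2}\Gamma_i'\Gamma_i^{-1}\|_{\mathrm F}$. Then

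$$\theta_i''=2\|H\Gamma_i^{-1/2}\|_{\mathrm F}^2-2\|H\Gamma_i^{-1}\|_{(i)}^2+2\beta_i^2-2\operatorname{tr}(\Gamma_i^{-1}\Gamma_i'\Gamma_i^{-1}S').$$

By Cauchy–Schwarz,

$$|\theta_i'|\le\sqrt{\theta_i}\,(\alpha_i+\beta_i),\qquad\theta_i''\le2\|H\Gamma_i^{-1/2}\|_{\mathrm F}^2-2\|H\Gamma_i^{-1}\|_{(i)}^2+\alpha_i^2+3\beta_i^2. \tag{3.3}$$

Define the multipliers $\omega_j=\lambda q\ell_j^{q-1}/\tau^q$ and $\pi_i=\lambda q(\eta/r)^q\theta_i^{q-1}$. Omitting the terms with $\ell_j=0$, which vanish, we have

$$\lambda\Phi'=\sum_j\omega_j\ell_j'+\sum_i\pi_i\theta_i',\qquad\lambda\Phi''\le\sum_j\omega_j\Big(\ell_j''+q\frac{(\ell_j')^2}{\ell_j}\Big)+\sum_i\pi_i\Big(\theta_i''+q\frac{(\theta_i')^2}{\theta_i}\Big). \tag{3.4}$$

Let $\Delta=P_*V$ and $a_j=\|Q_*Vv_j\|$, so that $\ell_j=a_j^2+\|\Delta v_j\|^2$. We measure the strength of the barrier with

$$\Lambda_0=\sum_j\omega_ja_j^2,\qquad\Lambda_1=\tau\sum_j\omega_j,\qquad\Lambda_2=\sum_i\pi_i\Big(\|\Gamma_i^{-1}\|_{\mathrm F}^2+\frac{\theta_i}\eta\Big).$$

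Let $\mathcal J=\{j:\ell_j\ge\tau/2\}$. Directly from the definitions and the choice of $q$,

$$\sum_i\pi_i\theta_i\le\eta\Lambda_2,\qquad\sum_i\pi_i\sqrt{\theta_i}\,\|\Gamma_i^{-1}\|_{\mathrm F}\le\sqrt\eta\,\Lambda_2,\qquad\tau\sum_{j\notin\mathcal J}\omega_j\le\frac\lambda{N^4},\qquad q\lambda\Phi\le\Lambda_1+\eta\Lambda_2. \tag{3.5}$$

**Lemma 3.1.** *We have*

$$\Lambda_1\lesssim\Lambda_0+\sum_j\omega_j\|\Delta v_j\|^2+\frac\lambda{N^4},\qquad\Lambda_2\lesssim\sum_i\pi_i\big(\|\Delta\Gamma_i^{-1}\|_{\mathrm F}^2+\|\Delta\Gamma_i^{-1}\|_{(i)}^2\big)+\frac\lambda{N^4}.$$

*Proof.* The first bound follows from (3.5) and from $\tau\le2\ell_j$ on $\mathcal J$.

For the second, the rows with $\theta_i<r/(2\eta)$ contribute at most $\lambda qm2^{-q}/\eta\le\lambda/N^4$ to $\sum_i\pi_i\theta_i/\eta$. The other rows satisfy $\theta_i/\eta\le2\theta_i^2/r\le2\|\Gamma_i^{-1}\|_{\mathrm F}^2$. By A4 and the identity $\|V\Gamma_i^{-1}\|_{(i)}^2=\theta_i$,

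$$\|\Gamma_i^{-1}\|_{\mathrm F}^2=\|\Delta\Gamma_i^{-1}\|_{\mathrm F}^2+\|Q_*V\Gamma_i^{-1}\|_{\mathrm F}^2\le\|\Delta\Gamma_i^{-1}\|_{\mathrm F}^2+2L\|\Delta\Gamma_i^{-1}\|_{(i)}^2+2L\theta_i .$$

After summing against $\pi_i$, the last term contributes $O(\eta\Lambda_2)$, which the left-hand side absorbs. ∎

### 3.2 First-order derivatives

We move all rows of $V$ towards the row space of $M$, or only those indexed by $\mathcal J$.

**Lemma 3.2.** *Let $\mathcal E=\Lambda_1/\sqrt A+\sqrt\eta\,\Lambda_2+\lambda/N^4$.*

*(a) For $H=-\Delta$, we have $\lambda\Phi'\le O(\mathcal E)$.*

*(b) For $H=-\Pi_{\mathcal J}\Delta$, we have $\lambda\Phi'\le-\Lambda_0+O(\mathcal E)$.*

*Proof.* In both cases $H=-\Pi V+\Pi Q_*V$ for a coordinate projector $\Pi$. First derivatives are linear in $H$, so we treat the two parts separately.

By (3.2), the first part contributes at most $2\|\Pi V\Gamma_i^{-1}\|_{(i)}^2\le2\theta_i$ to $\theta_i'$. By A4, the second contributes at most $2\theta_i+2\sqrt{L\theta_i}\,\|\Gamma_i^{-1}\|_{\mathrm F}$. Thus (3.5) gives $\lambda\Phi_2'\lesssim\sqrt\eta\,\Lambda_2$.

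In case (a), $\ell_j'=2\langle e_j-Vv_j,Q_*Vv_j\rangle\le2\sqrt{k/n}\,a_j-2a_j^2\le\tau/A$, which proves the claim.

In case (b), note that $|\mathcal J|\le2r/\tau$, so $\|\Pi_{\mathcal J}V_*\|_2^2\le|\mathcal J|k/n\le2/A$. The part $\Pi_{\mathcal J}Q_*V$ therefore contributes at most $2\sqrt{k\tau/n}+2\tau\sqrt{2/A}\lesssim\tau/\sqrt A$ to $\ell_j'$. We also have $a_j\le\|(I-\Pi_{\mathcal J})Vv_j\|+\sqrt{2\tau/A}$. For $j\in\mathcal J$, the part $-\Pi_{\mathcal J}V$ thus contributes

$$-2\|(I-\Pi_{\mathcal J})Vv_j\|^2\le-a_j^2+4\tau/A .$$

For $j\notin\mathcal J$ it contributes $2\|\Pi_{\mathcal J}Vv_j\|^2\le3\tau-a_j^2$. Sum against $\omega_j$ and use (3.5). ∎

### 3.3 Second-order derivatives

Two random directions reveal negative curvature of the barrier. Let $\Delta_j^\top$ be the rows of $\Delta$. Let $\varsigma_j$ be uniform signs and let $\iota_j$ be uniform indices in $\{1,\dots,n\}$, all independent.

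**Lemma 3.3.** *(a) For $h_j=\varsigma_j\Delta_{\iota_j}$,*

$$\mathbb E\,\lambda\Phi''\le-2\sum_j\omega_j\|\Delta v_j\|^2-\frac1L\sum_i\pi_i\|\Delta\Gamma_i^{-1}\|_{\mathrm F}^2+O(\Lambda_1/A+\eta\Lambda_2).$$

*(b) For $h_j=\varsigma_j\Delta_j$,*

$$\mathbb E\,\lambda\Phi''\le-\sum_i\pi_i\|\Delta\Gamma_i^{-1}\|_{(i)}^2+O(q\Lambda_1+\eta\Lambda_2).$$

*Proof.* In both cases the $h_j$ are independent and centered, $\|h_j\|^2\le4\tau$, and $\mathbb EH^\top H=\Delta^\top\Delta\preceq I$. For any fixed $x$,

$$\mathbb E\|S'x\|^2\le2\sum_j\ell_j\,\mathbb E\langle h_j,x\rangle^2+2\sum_j\langle v_j,x\rangle^2\,\mathbb E\|h_j\|^2\le10\tau\|x\|^2 .$$

In particular $\mathbb E\alpha_i^2\le10\tau\theta_i$. Let $\chi=\tau nr/(d\eta)$, so that $q\chi\le1/6$ by A5. By (2.1) and A1,

$$\mathbb E\beta_i^2\le2\sum_jD_{ij}^2\,\mathbb E\Big[\|\Gamma_i^{-1/2}v_j\|^2\|\Gamma_i^{-1}h_j\|^2+\|\Gamma_i^{-1/2}h_j\|^2\|\Gamma_i^{-1}v_j\|^2\Big]\le2\chi\,\mathbb E\|H\Gamma_i^{-1}\|_{(i)}^2+8\chi\theta_i .$$

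When we insert (3.3) in (3.4), both $\alpha_i^2$ and $\beta_i^2$ appear with coefficient at most $3q$. Hence

$$\mathbb E\,\lambda\Phi_2''\le-\sum_i\pi_i\,\mathbb E\|H\Gamma_i^{-1}\|_{(i)}^2+O(\eta\Lambda_2).$$

The expectation inside the sum equals $\frac{\operatorname{tr}D_i}n\|\Delta\Gamma_i^{-1}\|_{\mathrm F}^2$ in case (a), where $\operatorname{tr}D_i\ge n/L$. It equals $\|\Delta\Gamma_i^{-1}\|_{(i)}^2$ in case (b).

For $\Phi_1$, (3.1) and $\|Pe_j\|\le1$ give

$$\mathbb E\ell_j''\le4\,\mathbb E\|h_j\|^2+40\tau^2-2\|\Delta v_j\|^2,\qquad\mathbb E(\ell_j')^2\le4\max_l\mathbb E\langle h_l,v_j\rangle^2 .$$

In case (a), $\mathbb E\|h_j\|^2\le r/n\le\tau/A$ and $q\,\mathbb E(\ell_j')^2/\ell_j\le4q/n\le4\tau/A$. In case (b), these quantities are at most $4\tau$ and $16q\tau$. Summing against $\omega_j$ concludes the proof. ∎

The last directions use the spare rank. Let $w_1,\dots,w_s$ be the columns of $V_*$. The kernel of $V_*^\top V$ has dimension at least $r-s\ge r/2$. Let $o$ be drawn uniformly from an orthonormal basis of that kernel, so that $\mathbb E\,oo^\top\preceq(2/r)I$.

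**Lemma 3.4.** *For the directions $H=w_ao^\top$,*

$$\sum_{a=1}^s\mathbb E\,\lambda\Phi''\lesssim\Lambda_0+\frac{\Lambda_1}A+\Big(\sqrt{\frac sr}+\frac qr+\eta\Big)\Lambda_2 .$$

*Proof.* Let $x_a=V^\top w_a$. Then $x_a\perp o$, $\sum_ax_ax_a^\top\preceq I$ and $S'=x_ao^\top+ox_a^\top$. We find $h_j-S'v_j=(Pw_a)_j\,o-\langle o,v_j\rangle x_a$. By (3.1),

$$\ell_j''\le2(Pw_a)_j^2,\qquad\ell_j'=2(Pw_a)_j\langle o,v_j\rangle .$$

Moreover $\sum_a(Pw_a)_j^2\le2k/n+2a_j^2$ and $q\,\mathbb E\langle o,v_j\rangle^2\le2\ell_j$. So $\Phi_1$ contributes $O(\Lambda_0+\Lambda_1/A)$.

Now fix $i$ and drop it from $\Gamma,\theta,\alpha,\beta$. The matrix $F=\Gamma^{-1/2}V^\top D_iV_*$ has $s$ columns $F_a$, and $\|F\|_2^2\le L$ by A4. We have $\Gamma'=\Gamma^{1/2}F_ao^\top+oF_a^\top\Gamma^{1/2}$. Using $\theta\le\sqrt r\|\Gamma^{-1}\|_{\mathrm F}$ and $\|FF^\top\|_{\mathrm F}\le L\sqrt s$, we obtain

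$$\sum_a\mathbb E\beta^2\le2\|F\|_{\mathrm F}^2\,\mathbb E\|\Gamma^{-1}o\|^2+2\langle\Gamma^{-1},FF^\top\rangle\,\mathbb E\|\Gamma^{-1/2}o\|^2\lesssim\sqrt{\frac sr}\,\|\Gamma^{-1}\|_{\mathrm F}^2 .$$

Similarly, $\sum_a\mathbb E[\alpha^2+\|H\Gamma^{-1/2}\|_{\mathrm F}^2]\lesssim\theta$. Finally, (3.2) reads $\theta'=2\langle o,\Gamma^{-1}x_a-\Gamma^{-3/2}F_a\rangle$, so

$$\sum_a\mathbb E\frac{(\theta')^2}\theta\lesssim\frac{\operatorname{tr}\Gamma^{-2}+\operatorname{tr}\Gamma^{-3}}{r\theta}\le\frac{\theta+\|\Gamma^{-1}\|_{\mathrm F}^2}r .$$

Combine these three bounds with (3.3), (3.4) and (3.5). ∎

## 4 Global and local guarantees

We can now state the main results.

**Theorem 4.1 (Landscape).** *For every $L\ge2$ there are constants $A$ and $c$ such that, under A1–A5, every second-order critical point $(X,P)$ of (Q) satisfies*

$$\|X-M\|_{\mathrm F}\le c\Big(r^{3/2}\log^2(N)\,\|\nabla f(M)\|_2+\frac{\sqrt{f(M)}}{N^2}\Big).$$

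In the noiseless case $f(M)=0$, we also have $\nabla f(M)=0$ because $f\ge0$. Recall that a function is *Morse–Bott* at a minimizer if its minimizers locally form a submanifold and the kernel of its Hessian is the tangent space to that submanifold.

**Theorem 4.2 (Exact recovery and local structure).** *Assume A1–A5 and $f(M)=0$. Let $\mathcal S=\{(X,P)\in\mathcal U:X=M\}$.*

1. *The set $\mathcal S$ is nonempty. It is both the set of global minimizers and the set of second-order critical points of (Q).*
2. *Let $(X_l,P_l)$ be a sequence in $\mathcal U$ along which $g$ is bounded. If its accumulation points in $\mathcal U$ are all second-order critical, then $X_l\to M$.*
3. *The function $g$ is Morse–Bott at every point of $\mathcal S$.*

For $\mathrm C^2$ functions, Morse–Bott implies the local Polyak–Łojasiewicz condition. Near a point of $\mathcal S$, gradient descent then converges linearly, and cubically regularized Newton converges quadratically if $f$ is $\mathrm C^3$ [RB24b]. In item 2 the projectors may approach the boundary of $\mathcal U$, where these local results do not apply. The next theorem has no such restriction. Its algorithm is described in Section 4.3.

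**Theorem 4.3 (Global rate).** *Assume A1–A5, $f(M)=0$, and that $f$ is quadratic. From any $P_0$ with $\Phi(P_0)<1$, the iterates of the algorithm stay in $\mathcal U$ and satisfy*

$$\|X_l-M\|_{\mathrm F}^2\lesssim\frac r\eta\,(1-N^{-c_1})^l\,g(X_0,P_0),$$

*where $c_1$ is an absolute constant.*

Proposition 2.1 specializes these theorems to random patterns.

**Corollary 4.4.** *Fix $M$ as in A3 with $k=\mu s$, and let $r=\lceil Asq^2\rceil$. Observe each entry independently with an unknown probability in $[p,Lp/2]$, where*

$$p\ge c\,\frac{\mu^3s^8\log^{14}N}{\min(m,n)}$$

*and $c$ depends only on $L$. Let $D$ be the mask divided by $p$. With probability at least $1-N^{-2}$, A2–A5 hold and $D_{ij}\le n/d$. Theorems 4.1–4.3 then apply to all nonnegative $\mathrm C^2$ losses with $D_{ij}\le\phi_{ij}''\le LD_{ij}$, subject to the further conditions on $f$ that they state.*

*Proof.* Such a mask can be coupled between Bernoulli masks of rates $p$ and $\min(1,Lp/2)$. The bound on $p$ gives A5. ∎

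### 4.1 Critical points of the penalized cost

For $\lambda>0$, consider $\psi_\lambda(X,P)=f(X)+\lambda\Phi(P)$. Given $(X,P)$, let $Y=XV$. For $\xi=(K,H)\in\mathbb R^{m\times r}\times\mathbb R^{n\times r}$ near zero, define

$$\hat\psi(\xi)=f\big((Y+K)(V+H)^\top\big)+\lambda\Phi(P_H),\qquad\|\xi\|^2=\|K\|_{\mathrm F}^2+\|YH^\top\|_{\mathrm F}^2+2\lambda\|H\|_{\mathrm F}^2,$$

where $P_H$ projects onto the orthogonal complement of the range of $V+H$. When $V^\top H=0$, this norm is the Riemannian metric of [RB24, §3.1] with parameter $\alpha=\lambda$. With $\dot X=KV^\top+YH^\top$, the derivatives at zero along $\xi$ are

$$\hat\psi'=\langle\nabla f(X),\dot X\rangle+\lambda\Phi',\qquad\hat\psi''=\langle\dot X,\nabla^2f(X)[\dot X]\rangle+2\langle\nabla f(X),KH^\top\rangle+\lambda\Phi''. \tag{4.1}$$

Set $\zeta=N^{-5}$. We call $(X,P)$ *nearly critical* for $\psi_\lambda$ if $\nabla f(X)V=0$ and, for all $\xi$,

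$$\hat\psi'\ge-\zeta\sqrt\lambda\,\|\xi\|\qquad\text{and}\qquad\hat\psi''\ge-\zeta\|\xi\|^2. \tag{4.2}$$

Second-order critical points of $\psi_\lambda$ on $\mathcal M$ are nearly critical, because $\hat\psi$ is the composition of $\psi_\lambda$ with a smooth map into $\mathcal M$.

**Proposition 4.5.** *If $\Phi(P)\le1$ and $(X,P)$ is nearly critical for $\psi_\lambda$, then*

$$\|X-M\|_{\mathrm F}^2\lesssim\nu^2+A\lambda/N^4\qquad\text{and}\qquad\psi_\lambda(X,P)\le f(M)+\lambda/2+O(\nu^2).$$

*Proof.* Define $\varepsilon>0$ by

$$\varepsilon^2=\|R\|_D^2+\nu^2+A\lambda/N^4 .$$

We aim to show that $\|R\|_D^2\le\varepsilon^2/2$. By A4, $\|ZQ_*\|_D^2\le L\|Z\|_{\mathrm F}^2$ for all $Z$. Together with Lemma 2.4, this gives

$$\|R\|_{\mathrm F}\lesssim\varepsilon,\qquad\|RP_*\|_D\lesssim\varepsilon,\qquad\|\Pi_{\mathcal I}R\|_{\mathrm F}\lesssim\varepsilon/\sqrt A. \tag{4.3}$$

Note that $Y\Delta^\top=XP_*=RP_*$. This identity is the reason the singular values of $M$ never appear.

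In Steps 1–3 we take $K=0$ and $H$ as in Lemmas 3.2 and 3.3. These directions satisfy $\mathbb E\|\xi\|^2\le\|R\|_{\mathrm F}^2+2r\lambda$. The tolerances in (4.2) are therefore $O(\varepsilon^2/A)$, in expectation for the random directions.

*Step 1: the loss does not favor large leverage.* Take $H=-\Pi_{\mathcal J}\Delta$, so that $\dot X=-(R-RQ_*)\Pi_{\mathcal J}$. Apply (2.2), (1.2) and, entry by entry, the inequality $-x(x-y)\le y^2/4$. We get

$$\langle\nabla f(X),\dot X\rangle\le\frac L4\|RQ_*\Pi_{\mathcal J}\|_D^2+O(\varepsilon^2/\sqrt A).$$

A typical row $i$ satisfies

$$\sum_{j\in\mathcal J}D_{ij}\|v_j^*\|^2\le\frac kn\cdot\frac{2\operatorname{tr}\Gamma_i}\tau\le\frac{4L}A .$$

It follows that $\|RQ_*\Pi_{\mathcal J}\|_D^2\le\frac{4L}A\|R\|_{\mathrm F}^2+L\|\Pi_{\mathcal I}R\|_{\mathrm F}^2\lesssim\varepsilon^2/A$. The first condition in (4.2) and Lemma 3.2(b) now give

$$\Lambda_0\lesssim(\varepsilon^2+\Lambda_1)/\sqrt A+\sqrt\eta\,\Lambda_2. \tag{4.4}$$

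*Step 2: the multipliers are controlled by the error.* For the directions of Lemma 3.3, $\mathbb E\|YH^\top\|_D^2$ is at most $L\|RP_*\|_{\mathrm F}^2$ in case (a) and equals $\|RP_*\|_D^2$ in case (b). By A1 and (4.3), the loss contributes $O(\varepsilon^2)$ to $\mathbb E\hat\psi''$ in both cases. The second condition in (4.2) then gives

$$\sum_j\omega_j\|\Delta v_j\|^2+\sum_i\pi_i\|\Delta\Gamma_i^{-1}\|_{\mathrm F}^2\lesssim\varepsilon^2+\frac{\Lambda_1}A+\eta\Lambda_2,\qquad\sum_i\pi_i\|\Delta\Gamma_i^{-1}\|_{(i)}^2\lesssim\varepsilon^2+q\Lambda_1+\eta\Lambda_2 .$$

Insert these bounds and (4.4) in Lemma 3.1. For large $A$ we obtain $\Lambda_1\lesssim\varepsilon^2+\sqrt\eta\,\Lambda_2$ and $\Lambda_2\lesssim\varepsilon^2+q\Lambda_1$. Since $q\sqrt\eta=1/\sqrt A$, these two inequalities and (4.4) yield

$$\Lambda_1\lesssim\varepsilon^2,\qquad\Lambda_2\lesssim q\varepsilon^2,\qquad\Lambda_0\lesssim\varepsilon^2/\sqrt A. \tag{4.5}$$

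*Step 3: the error outside the row space of $M$.* Take $H=-\Delta$, so that $\dot X=-RP_*$. By (4.2), Lemma 3.2(a) and (4.5),

$$\langle\nabla f(X),RP_*\rangle\lesssim\varepsilon^2/\sqrt A. \tag{4.6}$$

*Step 4: the error inside the row space of $M$.* Let $Z=(I-\Pi_{\mathcal I})\nabla f(X)V_*$ have columns $z_a$, and set $\sigma=1/(5L^2)$. With $w_a$ and $o$ as in Lemma 3.4, take

$$K=-\sigma z_ao^\top,\qquad H=w_ao^\top .$$

Then $\langle\nabla f(X),KH^\top\rangle=-\sigma\|z_a\|^2$ and $\|\xi\|^2=\sigma^2\|z_a\|^2+\|Yo\|^2+2\lambda$. The vector $z_a$ is supported on typical rows, so A1 and A4 give

$$\langle\dot X,\nabla^2f(X)[\dot X]\rangle\le4L^2\sigma^2\|z_a\|^2+2L^2\|Yo\|^2 .$$

The second condition in (4.2) thus implies $\sigma\|z_a\|^2\le3L^2\|Yo\|^2+2\zeta\lambda+\lambda\Phi''$.

Since $MVo=0$, we have $Yo=RVo$, and hence $\mathbb E\|Yo\|^2\le2\|R\|_{\mathrm F}^2/r$. Take expectations, sum over $a$, and use Lemma 3.4, (4.5) and $r\ge Asq^2$. We find

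$$\|Z\|_{\mathrm F}^2\lesssim\Big(\frac sr+\frac1{\sqrt A}+q\sqrt{\frac sr}+\frac{q^2}r+q\eta\Big)\varepsilon^2\lesssim\frac{\varepsilon^2}{\sqrt A}.$$

On the atypical rows, (2.2), (1.2) and (4.3) give $\langle\nabla f(X),\Pi_{\mathcal I}RQ_*\rangle\lesssim\varepsilon\|\Pi_{\mathcal I}R\|_{\mathrm F}\lesssim\varepsilon^2/\sqrt A$. Therefore

$$\langle\nabla f(X),RQ_*\rangle=\langle Z,RV_*\rangle+\langle\nabla f(X),\Pi_{\mathcal I}RQ_*\rangle\lesssim\varepsilon^2/A^{1/4}. \tag{4.7}$$

*Step 5: conclusion.* Add (4.6) and (4.7), and use (2.2) and (1.2):

$$\|R\|_D^2\le\langle\nabla f(X)-\nabla f(M),R\rangle\lesssim\varepsilon^2/A^{1/4}.$$

For large $A$ this gives $\|R\|_D^2\le\varepsilon^2/2$, that is, $\varepsilon^2\le2\nu^2+2A\lambda/N^4$. The first claim follows from (4.3).

Taylor's formula gives $f(X)\le f(M)+O(\varepsilon^2)$, while (3.5) and (4.5) give $\lambda\Phi\lesssim\varepsilon^2$. Since $N\ge A$, we have $A/N^4\le A^{-3}$, and the second claim follows. ∎

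### 4.2 Landscape and Morse–Bott property

*Proof of Theorem 4.1.* Let $\lambda=g(X,P)$, and suppose first that $\lambda>0$. On $\mathcal U$ we have the identity

$$\psi_\lambda-\lambda=(1-\Phi)(g-\lambda).$$

The factor $g-\lambda$ vanishes at $(X,P)$ together with its gradient. So $(X,P)$ is second-order critical for $\psi_\lambda$, and $\psi_\lambda(X,P)=\lambda$. The second bound of Proposition 4.5 gives $\lambda\lesssim f(M)+\nu^2$. The first then gives $\|R\|_{\mathrm F}^2\lesssim\nu^2+Af(M)/N^4$, which is the claim.

If $\lambda=0$, then $f(X)=0$ and so $\nabla f(X)=0$. By (2.2), $\|R\|_D^2\le\sqrt{2r}\,\|\nabla f(M)\|_2\|R\|_{\mathrm F}$. Lemma 2.3 then yields $\|R\|_{\mathrm F}\lesssim\nu$. ∎

*Proof of Theorem 4.2.* By A1 and Lemma 2.3,

$$\|X-M\|_{\mathrm F}^2\lesssim(r/\eta)f(X)\qquad\text{for all }(X,P)\in\mathcal M\text{ with }\Phi(P)\le1. \tag{4.8}$$

1. By (4.8), the set $\mathcal K_\lambda=\{\psi_\lambda\le\lambda\}$ is compact for each $\lambda>0$. It is nonempty for large $\lambda$ by Proposition 2.2. Whenever it is nonempty, it contains a global minimizer of $\psi_\lambda$. By Proposition 4.5 that minimizer has $\psi_\lambda\le\lambda/2$, so it belongs to $\mathcal K_{\lambda/2}$. Halving $\lambda$ repeatedly produces points with $\Phi\le1/2$ and $f\to0$. They accumulate in $\mathcal S$ by (4.8). Points of $\mathcal S$ have $g=0$, so they are global minimizers, and global minimizers are second-order critical. Theorem 4.1 shows that second-order critical points lie in $\mathcal S$.

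2. Since $f\le g$, the sequence is bounded by (4.8). Consider an accumulation point $(X,P)$. If $\Phi(P)<1$, then $X=M$ by item 1. If $\Phi(P)=1$, then $f=(1-\Phi)g$ tends to zero along the subsequence, and $X=M$ by (4.8).

3. The set $\mathcal S$ is open in the fiber $\{(X,P)\in\mathcal M:X=M\}$. That fiber is a submanifold of $\mathcal M$, and its tangent vectors are the tangent vectors $(\dot X,\dot P)$ of $\mathcal M$ with $\dot X=0$ [RB24, §2.3]. These lie in the kernel of the Hessian because $g$ is minimal on $\mathcal S$. Conversely, expand (4.8) to second order along a curve through a point of $\mathcal S$, and use $f\le g$. This shows that the Hessian form is at least a positive multiple of $\|\dot X\|_{\mathrm F}^2$. ∎

### 4.3 A global linear rate

The algorithm ties the metric to the current cost. Given $P_l$, it proceeds as follows.

1. Compute $X_l=\arg\min\{f(X):XP_l=0\}$ by least squares, and set $\lambda=g(X_l,P_l)$. Stop if $\lambda=0$, in which case $X_l=M$.
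2. Minimize the second-order Taylor model of $\hat\psi$ over $\|\xi\|\le\varrho\sqrt\lambda$, where $\varrho=N^{-36}$.
3. If $(K,H)$ is the solution, set $P_{l+1}=P_H$.

The exponents serve only to show that the iteration count is polynomial and does not depend on the spectrum of $M$.

*Proof of Theorem 4.3.* Let $b=N^{30}$. We claim that $|\hat\psi''|\le b\|\xi\|^2$, and that the model error is at most $b\|\xi\|^3/\sqrt\lambda$ when $\|\xi\|\le\sqrt\lambda/(2N)$.

For the loss, this follows by expanding the quadratic $f$ and using

$$\|\dot X\|_{\mathrm F}\le2\|\xi\|,\qquad\|KH^\top\|_{\mathrm F}\le\|\xi\|^2/\sqrt\lambda,\qquad\|\nabla^2f\|_{\mathrm{op}}\le N^2,\qquad\|\nabla f(X_l)\|_{\mathrm F}^2\le2N^2\lambda .$$

For the barrier, take $\|H\|_{\mathrm F}=1$ and complex $t$ with $|t|\le1/N$ in the formulas of Section 3.1. Then $\|S(t)-I\|_2\le1/2$ and $\|\Gamma_i(t)-\Gamma_i\|_2\le3/d\le\eta/(2r)$. By (2.1) and Neumann series, $|\ell_j(t)|\le8\tau$ and $|\theta_i(t)|\le4\theta_i$. So $\Phi$ extends holomorphically to that disk, with modulus at most $N8^q\le8N^{25}$. Cauchy's estimates, together with $\|H\|_{\mathrm F}\le\|\xi\|/\sqrt\lambda$ for general $\xi$, prove the claim.

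At $(X_l,P_l)$ we have $\nabla f(X_l)V=0$ and $\psi_\lambda=\lambda$. By Proposition 4.5, one of the conditions (4.2) fails. If the first fails, the model decreases by at least $(\zeta\varrho-b\varrho^2/2)\lambda\ge\zeta\varrho^2\lambda/2$. If the second fails, it also decreases by at least $\zeta\varrho^2\lambda/2$.

Since $b\varrho\le\zeta/4$, the function $\hat\psi$ decreases by at least $\zeta\varrho^2\lambda/4\ge\delta\lambda$, where $\delta=N^{-78}$. The new point thus satisfies $0\le f\le\lambda(1-\Phi-\delta)$. It lies in $\mathcal U$ and has $g\le(1-\delta)\lambda$. The next least-squares step does not increase $g$. We conclude with (4.8). ∎

## 5 Both ingredients are needed

**Without the barrier.** If $r>s$, $f(M)=0$ and $D_{ij}=0$, then every $M+te_ie_j^\top$ minimizes (P). A smooth penalty on $X$ alone is not a substitute for $\Phi$. Indeed, suppose $\rho\colon\mathbb R^{m\times n}\to[0,\infty)$ is $\mathrm C^2$ and vanishes on the perfectly incoherent matrices $t\,xy^\top$, where $x,y$ are sign vectors. These span $\mathbb R^{m\times n}$, so the positive semidefinite form $\nabla^2\rho(0)$ is zero. For $M=0$ we get $(f+\rho)(te_ie_j^\top)=o(t^2)$, and the growth (4.8) fails. This is why we use the variable $P$.

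**Without overestimation.** The next example is of the kind found by Cheng and Ge [CG18]. We check that the barrier does not remove it.

**Proposition 5.1.** *For every $L>3$ and every even $m=n$, there is an instance of A1–A4 with $s=k=1$, $d=n$ and $f(M)=0$ such that (Q) with $r=1$ has a local minimizer with $X\ne M$.*

*Proof.* Let $D=W^\pm=M=\mathbf 1\mathbf 1^\top$, and let $z\in\{\pm1\}^n$ satisfy $\mathbf 1^\top z=0$. Set $\Theta_{ij}=L$ if $z_i=z_j$ and $\Theta_{ij}=1$ otherwise, and take $f(X)=\frac12\|X-M\|_\Theta^2$.

Let $\gamma=\frac{L-1}{L+1}$ and $X=\gamma zz^\top$. Then $\nabla f(X)=-\frac{2L}{L+1}\mathbf 1\mathbf 1^\top$, so $X$ is critical among rank-one matrices. Given $x,y\in\mathbb R^n$, set $Z=xz^\top+zy^\top$. The sums of the entries of $Z$ over the two blocks where $\Theta_{ij}=L$ differ by $\frac n2(\mathbf 1^\top x+\mathbf 1^\top y)$. By Cauchy–Schwarz,

$$\|Z\|_\Theta^2\ge\tfrac L2(\mathbf 1^\top x+\mathbf 1^\top y)^2\ge2L(\mathbf 1^\top x)(\mathbf 1^\top y).$$

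The second derivative of $f$ along $(\sqrt\gamma z+tx)(\sqrt\gamma z+ty)^\top$ is therefore

$$\gamma\|Z\|_\Theta^2-\frac{4L}{L+1}(\mathbf 1^\top x)(\mathbf 1^\top y)\ge\frac{L-3}{L+1}\|Z\|_\Theta^2 .$$

So $X$ is a local minimizer of $f$ among rank-one matrices. Here $\Phi_2$ is constant, and $\Phi_1$ is minimal at $P=I-zz^\top/n$ by convexity. Moreover $\Phi(P)=nA^{-q}+n\eta^q<1$. Hence $(X,P)$ is a local minimizer of $g$. ∎

## 6 Perspectives

We end with three questions.

- Under restricted strong convexity and smoothness, a constant ratio $r/s$ suffices [Zha21, MZ26]. Our extra factor $\log^2N$ comes from the exponent $q$ of the barrier. Can it be removed?
- The degree in A5 is dictated by the worst-case count of atypical rows in Lemma 2.4. How far can it be lowered for random patterns?
- Assumption A2 bounds the weights from above. On $\mathcal M$, the weights themselves may depend smoothly on $P$. Could this give a benign landscape against the unrestricted semi-random adversary of [CG18, KLLST24]?
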